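# The Star Number Characterizes Dynamic Programming for Safe Offline Reinforcement Learning with Known Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon safe offline reinforcement learning (RL) when the dynamics, logging policy and rewards are known. The unsafe set belongs to a class $\mathcal F$ and must be learned from logged cost labels. The learner must compete with every safe policy whose occupancy is at most $K$ times that of the data. Many methods follow Bellman's principle: the decision rule for a step ignores the rewards of earlier steps. We determine the statistical price of this principle for every class $\mathcal F$.

Let $d$ be the VC dimension of $\mathcal F$ and $\mathfrak s$ its one-sided star number. Fix the horizon $H$ and an accuracy $\varepsilon\le(12H)^{-(H+1)}$. An unrestricted learner needs $\Theta(Kd)$ trajectories. The best learner that follows the principle needs between $\Omega(K\min\{\mathfrak s,K^{H-1}\})$ and $O(K\min\{\mathfrak s,dK^{H-1}\})$, whatever out-of-distribution detector it uses. Dynamic programming therefore has polynomial sample complexity exactly when $\mathfrak s$ is finite.

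We prove an analogue for maximizing reward minus a real-valued cost, assuming Gaussian noise and a class that admits regression at a polynomial rate. Finally, sending $d\cdot\mathrm{poly}(H,1/\varepsilon,\log K)$ bits forward in time removes the price for binary costs, up to a logarithm. For halfspaces of dimension $D\ge750H$, a learner limited to $D/1000$ bits needs $e^{\Omega(H)}$ trajectories, even at constant $K$ and $\varepsilon$.

## 1 Introduction

Offline RL is attractive when mistakes are expensive. A robot or an industrial plant may come with a good simulator and a clear objective, while the only evidence about what is dangerous is a log of past operation. How many logged trajectories are needed to find a good policy that stays safe?

Constraints Penalized Q-Learning (CPQ) (Xu, Zhan, and Zhu 2022) gives an influential recipe. It detects out-of-distribution (OOD) actions, declares them unsafe, and lets Bellman backups carry this information to earlier decisions. Its authors argue that this is better than keeping the policy close to the logging policy, and they suggest stronger detectors as a next step. This raises a basic question: how much could the best possible detector achieve?

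The difficulty is that detectors, penalties and backups can be combined in endless ways. We use only one property that these combinations share. A backup passes reward information from later steps to earlier ones, so the decision rule at step $h$ does not depend on the rewards before step $h$. We call any learner with this property a *dynamic programming (DP) learner*. It may use unlimited computation, all the cost labels, and exact knowledge of the dynamics and the data distribution.

Our main contribution is to characterize the sample complexity of DP learners for every class of unsafe sets, with known dynamics, logging policy and rewards (Theorem 1). For a fixed horizon and sufficiently small fixed accuracy, the better of two elementary methods is optimal up to a factor $O(d)$. One method rejects every location that the data do not prove safe. The other caps the ratio between the learned and logging policies. In particular, if the first method does not have polynomial sample complexity, no DP learner does.

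The distinction already appears on the real line. In the regime above, learning to stay *inside* an unknown interval takes $\Theta(K)$ trajectories, with or without DP. Learning to stay *outside* one takes $\Theta(K)$ trajectories without DP and $\Theta(K^H)$ with it.

We extend the polynomial characterization to real-valued costs with Gaussian noise, for a penalized objective and under a regression assumption (Theorem 2). We then bound how much information must be sent forward in time to escape the lower bound (Theorems 3 and 4). Our lower bounds also apply to learners that must estimate the dynamics. Our upper bounds use the known dynamics.

## 2 Related Work

### 2.1 Safe Reinforcement Learning

Constrained Markov decision processes (Altman 1999) are the usual model of safety. In the offline setting, Le, Voloshin, and Yue (2019) combine fitted value methods with Lagrange multipliers. CPQ instead masks the reward backup with a cost critic. Its stated guarantee depends on the smallest state visitation probability in the data, which is tiny in our hard instances. We consider the constraint that a policy should avoid unsafe locations altogether, and we allow the learner a small expected violation.

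### 2.2 Offline Reinforcement Learning

One family of methods modifies each backup. It includes action constraints (Fujimoto, Meger, and Precup 2019), value penalties (Kumar et al. 2020), density filters (Liu et al. 2020) and pointwise confidence bounds (Jin, Yang, and Wang 2021).

A second family judges whole policies from the initial state (Xie et al. 2021; Zanette, Wainwright, and Brunskill 2021; Uehara and Sun 2022; Huang, Chen, and Jiang 2023). The first two of these papers improve on the bounds for pointwise pessimism by a dimension factor in linear models. They are the closest antecedents of our question, but they compare particular algorithms.

Foster et al. (2022) and Liu, Snyder, and Wei (2026) prove lower bounds for all learners under weak assumptions on value functions. Our hard instances are easy for unrestricted learners. The tension between global uncertainty and backward recursion is also familiar from rectangularity in robust control (Iyengar 2005).

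### 2.3 The Star Number

Hanneke and Yang (2015) introduced the star number to characterize active learning. A one-sided version governs learning with one-sided error (Kivinen 1995), and our detector is the closure rule (Helmbold, Sloan, and Warmuth 1990). Foster et al. (2021) introduced a scale-sensitive star number and used it to bound disagreement. Our upper bounds adapt these ideas. The new direction is the converse: every large star yields a problem that is hard for all DP learners.

## 3 Preliminary

### 3.1 Background

A *world* specifies a horizon $H\ge2$, finite state and action sets for each step, an initial distribution, transition kernels and a logging policy. It also specifies maps $\psi_h$ that assign each state-action pair a location in $\mathcal X\cup\{\bot\}$. Policies may be randomized and may depend on all past states and actions. In particular, the logging policy may be a mixture.

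Let $\rho_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and let $\mu_h$ be this law under the logging policy. Let $\nu_h$ be the law of the logged location at step $h$. Put $\beta_h(a|s)=\mu_h(a|s)$, taken uniform when $\mu_h(s)=0$. We use the standard fact that every policy has the same occupancies as the Markov policy formed from its conditional action distributions.

Rewards $r_h(s,a)$ are nonnegative and sum to at most $1$ on every trajectory. Costs are $c_h=f^*\circ\psi_h$ for an unknown member $f^*$ of a known class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. We set $f(\bot)=0$ for all $f$. Write $R(\pi)$ and $C(\pi)$ for the expected total reward and cost. A policy is *safe* if $C(\pi)=0$, and *$K$-covered* if $\rho_h^\pi\le K\mu_h$ for all $h$. Throughout, $K\ge2$ and $0<\varepsilon\le1$.

The dataset $\mathcal B$ contains the states, actions and costs of $n$ independent logged trajectories. A *learner* maps the world, the reward functions, $\mathcal B$ and an independent random seed $\omega$ to a policy $\hat\pi$. It *succeeds* if, in every instance of horizon $H$ and for every safe $K$-covered policy $\pi^\circ$,

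$$\mathbb E R(\hat\pi)\ge R(\pi^\circ)-\varepsilon\qquad\text{and}\qquad \mathbb E C(\hat\pi)\le\varepsilon .$$

**Definition 1 (DP Learner).** A learner is a *DP learner* if each decision rule $\hat\pi_h$ depends on the reward functions only through $r_h,\dots,r_H$.

Let $n_{\rm all}$ and $n_{\rm DP}$ be the least $n$ for which some learner, or some DP learner, succeeds.

Put $\lambda=2/\varepsilon$ and $J=R-\lambda C$. To prove success it suffices to show

$$\mathbb E J(\hat\pi)\ge J(\pi^\circ)-\varepsilon. \tag{1}$$

Indeed, (1) implies the reward bound, and it gives $\lambda\,\mathbb E C(\hat\pi)\le1+\varepsilon\le2$. Also, suppose $\hat C$ is computed from estimated costs and $\hat\pi$ maximizes $R-\lambda\hat C$ over a set containing $\pi'$. Then

$$J(\pi')-J(\hat\pi)\le\lambda\big[(\hat C-C)(\pi')+(C-\hat C)(\hat\pi)\big]. \tag{2}$$

### 3.2 A Global Approach

Standard arguments settle the problem for unrestricted learners. Let $d$ be the VC dimension of $\mathcal F$. Given $n$ independent examples labeled by a member of $\mathcal F$, the one-inclusion predictor has expected error at most $2d/(n+1)$ under any distribution (Haussler, Littlestone, and Warmuth 1994).

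**Proposition 1.** We have $n_{\rm all}\le8HKd/\varepsilon^2$. If $\varepsilon<1/12$, then $n_{\rm all}\ge Kd/2$.

*Proof.* Estimate each $c_h$ with the one-inclusion predictor, and maximize $R-\lambda\hat C$ over the $K$-covered policies. By (2), the expected loss in $J$ is at most $4\lambda HKd/(n+1)$. This gives the upper bound.

For the lower bound, let the initial state be uniform on $d$ shattered points with independent uniform labels. Action *go* earns reward $1$, has that point as its location, and is logged with probability $1/K$. Action *stop* has no reward or cost, and later steps are idle. The policy $\pi^\circ$ that goes exactly at the safe points is safe and $K$-covered.

If $n\le Kd/2$, the label of the initial state is unobserved with probability at least $1/2$. Averaging over the labels,

$$\mathbb E\big[R(\pi^\circ)-R(\hat\pi)+2C(\hat\pi)\big]=\Pr(\text{stop, safe})+\Pr(\text{go, unsafe})\ge\tfrac14 .$$

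Success would make the left side at most $3\varepsilon<1/4$. If $d=\infty$, use arbitrarily large shattered sets. ∎

This learner does not obey Definition 1. Its occupancy constraint couples the steps, so an early reward can change a late decision.

## 4 Penalized Backups with a Detector or a Cap

We describe two DP learners, the *detector learner* and the *cap learner*. Both have three steps.

**Step 1:** Estimate the costs. The detector learner sets $\hat c_h(s,a)=1$ if some $f\in\mathcal F$ has $f(\psi_h(s,a))=1$ and vanishes at every location logged with zero cost at step $h$. Otherwise it sets $\hat c_h(s,a)=0$. The cap learner uses the one-inclusion predictor.

**Step 2:** Choose the permitted action distributions $\mathcal P_h(s)$. The detector learner permits all of them. The cap learner permits those with $p\le L\beta_h(\cdot|s)$, where

$$L=12H^2K/\varepsilon^2 .$$

Let $\Pi_L$ denote the Markov policies that obey this cap.

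**Step 3:** Starting from $V_{H+1}=0$, compute

$$Q_h(s,a)=r_h(s,a)-\lambda\hat c_h(s,a)+\mathbb E[V_{h+1}(s')\mid s,a],\qquad V_h(s)=\max_{p\in\mathcal P_h(s)}\langle p,Q_h(s,\cdot)\rangle .$$

Let $\hat\pi_h(\cdot|s)$ be a maximizer, with ties broken by a fixed rule. The result maximizes $R-\lambda\hat C$ over the permitted policies.

**Connections to CPQ.** The detector learner follows CPQ in treating uncertain actions as unsafe. The cap learner is a policy constraint of the kind CPQ aims to avoid.

A finite-horizon version of CPQ, with separate networks for each step and fixed hyperparameters, is a DP learner for every detector trained without rewards. This follows by induction over its updates, since an update at step $h$ reads only $r_h$ and the networks at steps $h$ and $h+1$. Backward induction with any penalty, ensemble or posterior constructed without rewards is also covered. Networks shared between steps can leak earlier rewards and are not covered.

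## 5 Analysis

We first characterize DP learners for binary costs. We then treat real-valued costs, and finally learners that can send a message forward in time.

### 5.1 The Price of Dynamic Programming

**Definition 2 (One-sided Star Number).** A *star* of size $m$ consists of points $x_1,\dots,x_m\in\mathcal X$ and functions $f_0,\dots,f_m\in\mathcal F$ such that $f_0(x_j)=0$ and $f_i(x_j)=\mathbf 1[i=j]$ for all $i,j\ge1$. Let $\mathfrak s$ be the supremum of the sizes of stars.

In a star, all the points may be safe, yet any one of them may be the sole exception. Always $d\le\mathfrak s$.

**Theorem 1.** For every class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$,

$$n_{\rm DP}\le\min\left\{\frac{2HK\mathfrak s}{\varepsilon^2},\ \frac{16Hd}{\varepsilon^2}\Big(\frac{12H^2K}{\varepsilon^2}\Big)^{H}\right\}.$$

The two bounds are attained by the detector learner and the cap learner, respectively. If $\varepsilon\le(12H)^{-(H+1)}$, then

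$$n_{\rm DP}\ge2^{-H}K\min\{\mathfrak s,K^{H-1}\}.$$

The proof uses two lemmas. The first concerns the cap.

**Lemma 1.** Every $\pi\in\Pi_L$ satisfies $\rho_h^\pi\le L^H\mu_h$. For every $K$-covered $\pi^\circ$ there is a $\pi'\in\Pi_L$ such that $|J(\pi')-J(\pi^\circ)|\le\varepsilon/4$, simultaneously for all cost functions with values in $[0,1]$.

*Proof.* A trajectory is at most $L^H$ times as likely under $\pi$ as under $\beta$, and $\beta$ has occupancies $\mu_h$. This proves the first claim.

For the second, take $\pi^\circ$ Markov. Call $s$ *light* at step $h$ if $\rho_h^{\pi^\circ}(s)\le(K/L)\mu_h(s)$. At every other state, coverage gives $\pi_h^\circ(a|s)\le L\beta_h(a|s)$. Let $\pi'$ follow $\beta$ at light states and $\pi^\circ$ elsewhere.

The two runs can be coupled to agree unless $\pi^\circ$ visits a light state, which has probability at most $HK/L$. The penalized payoff of a trajectory lies in an interval of length $1+\lambda H\le3H/\varepsilon$. The product of these two bounds is $\varepsilon/4$. ∎

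**The hard world.** Take an integer $q$ with $1\le q\le K$, and a star with center $f_0$ whose points $x_z$ and functions $f_z$ are indexed by $z\in\mathbb Z_q^{H-1}$.

- At step $h<H$, the state is $(a_1,\dots,a_{h-1},u_h)$, where $u_h$ is a fresh uniform element of $\mathbb Z_q$. The action is $a_h\in\mathbb Z_q$. It is logged uniformly and has location $\bot$.
- At step $H$, the state is $z=(a_1,\dots,a_{H-1})$. Action *go* has location $x_z$ and is logged with probability $1/K$. Action *stop* has location $\bot$.

The state forgets earlier values of $u$. Each ending $(z,\text{go})$ is logged with probability $1/(Kq^{H-1})$.

A *task* is a pair $(j,b)$ with $1\le j\le H$ and $b\in\mathbb Z_q^{H-1}$. Its target actions are

$$t_h=\begin{cases}b_h+u_h,&h<j,\\ b_h,&j\le h<H,\\ \text{go},&h=H.\end{cases}$$

Its rewards are $r_h=\theta^h\mathbf 1[a_h=t_h]$, for a parameter $0<\theta\le1/2$.

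Let $\pi^{j,b}$ play the first $j$ targets and then follow the logging policy. It earns at least $\theta+\dots+\theta^j$. It is also $K$-covered. At steps $h\le j$ its state is uniform, and its action contributes a density ratio of $q$, or of $K$ at step $H$. At later steps it differs from the data only in the fixed coordinate $a_j=b_j$, so the ratio is $q$.

Thus, for each step, some task has a covered policy that concentrates at that step. A DP learner cannot tell whether the earlier steps have already concentrated. The next lemma shows that it must therefore concentrate at all of them.

**Lemma 2.** Generate the data with $f^*=f_0$. Suppose that, in every task $(j,b)$, a DP learner earns expected target reward at least $\theta+\dots+\theta^j-\theta^{H+1}$. Then in task $(1,b)$, with $b$ uniform, its run ends at $(b,\text{go})$ with probability at least $1-3H\theta$. The same holds if a function independent of $(j,b)$ is added to $r_H$ and is not counted as target reward.

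*Proof.* Draw $b$ uniformly, and draw all the $u_h$ in advance. In a given task, the *ideal history* at step $h$ is the history obtained by playing the targets at all earlier steps. Draw $\tilde a_h$ from $\hat\pi_h$ applied to this history. Couple the real run so that it plays $\tilde a_1,\tilde a_2,\dots$ up to and including its first miss.

Consider task $(j,b)$. Let $p_j$ be the probability that the real run misses one of the first $j$ targets. Such a miss loses at least $\theta^j$, and all later target rewards sum to at most $2\theta^{j+1}$. The hypothesis gives $\theta^jp_j\le\theta^{H+1}+2\theta^{j+1}$, so $p_j\le3\theta$. If $\tilde a_j\ne t_j$, the real run misses at or before step $j$. Hence

$$\Pr(\tilde a_j\ne t_j)\le3\theta\quad\text{in task }(j,b). \tag{3}$$

Now compare tasks $(j,b)$ and $(1,b)$. They have the same target $t_j$ and the same rewards $r_j,\dots,r_H$, which depend only on $b_j,\dots,b_{H-1}$. By Definition 1, they produce the same rule $\hat\pi_j$.

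The ideal history at step $j$ consists of $u_j$, if $j<H$, and one pair for each $h<j$. These pairs are $(u_h,b_h+u_h)$ in task $(j,b)$ and $(u_h,b_h)$ in task $(1,b)$. In both tasks, this history is uniform and independent of $(b_j,\dots,b_{H-1},\mathcal B,\omega)$. So (3) also holds in task $(1,b)$.

A union bound over $j$ shows that the run in task $(1,b)$ hits every target with probability at least $1-3H\theta$. Adding a fixed function to $r_H$ affects none of these steps. ∎

*Proof of Theorem 1.* **Detector learner.** Taking $f=f^*$ in Step 1 shows that $\hat c_h\ge c_h$.

Draw $n+1$ independent locations from $\nu_h$. Call one of them *exposed* if it is safe and some $f\in\mathcal F$ equals $1$ there and $0$ at all the other safe sampled locations. The exposed locations form a star with center $f^*$, so there are at most $\mathfrak s$ of them. The detector built from the first $n$ locations errs at the last exactly when the last is exposed. By symmetry,

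$$\mathbb E\,\mu_h(\hat c_h\ne c_h)\le\frac{\mathfrak s}{n+1}.$$

Apply (2) with $\pi'=\pi^\circ$. The expected loss is at most $\lambda HK\mathfrak s/(n+1)$, so (1) holds once $n+1\ge2HK\mathfrak s/\varepsilon^2$.

**Cap learner.** Apply (2) with the policy $\pi'$ of Lemma 1. The expected loss relative to $\pi^\circ$ is at most $\varepsilon/4+4\lambda HL^Hd/(n+1)$. So (1) holds once $n+1\ge16HdL^H/\varepsilon^2$.

**Lower bound.** We may assume $\mathfrak s\ge1$. Use the hard world with

$$q=\big\lfloor\min\{K,\mathfrak s^{1/(H-1)}\}\big\rfloor,\qquad\theta=\frac1{12H}.$$

Under $f_0$, every policy is safe. A successful DP learner must compete with each $\pi^{j,b}$, so Lemma 2 applies. In task $(1,b)$, the run ends at $(b,\text{go})$ with probability at least $3/4$.

Now replace $f_0$ by $f_b$. The two datasets can be coupled to coincide unless a logged trajectory ends at $(b,\text{go})$. If $n\le Kq^{H-1}/2$, this has probability at most $1/2$. So for some $b$, the learner's expected cost under $f_b$ is at least $1/4>\varepsilon$.

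The policy that plays uniformly and then stops is safe and $2$-covered in this instance, so the learner fails. Hence $n_{\rm DP}>Kq^{H-1}/2$. The claim follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎

**Corollary 1.** For a fixed class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$, the following are equivalent.

1. Some DP learner succeeds with $\mathrm{poly}(H,K,1/\varepsilon)$ trajectories.
2. The detector learner succeeds with $\mathrm{poly}(H,K,1/\varepsilon)$ trajectories.
3. The one-sided star number $\mathfrak s$ is finite.

If $d<\infty$ and $\mathfrak s=\infty$, then for fixed $H$ and fixed $\varepsilon\le(12H)^{-(H+1)}$ we have $n_{\rm all}=\Theta(K)$ and $n_{\rm DP}=\Theta(K^H)$.

*Proof.* Theorem 1 shows that statement 3 implies statement 2, which implies statement 1. If $\mathfrak s=\infty$, the lower bound is $(K/2)^H$. To refute any proposed polynomial bound, fix $H$ larger than its degree, fix $\varepsilon$ small enough, and let $K\to\infty$. The last claim combines Proposition 1 and Theorem 1. ∎

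**Examples.** Suppose the safe region is an unknown axis-aligned box in $\mathbb R^D$. Then $\mathfrak s\le2D$, since each point of a star must be the unique extreme point in some coordinate direction. If the unsafe region is an unknown interval, disc or half-plane, then $d\le3$ and $\mathfrak s=\infty$. For half-planes, place the star on a circle.

### 5.2 Real-Valued Costs

In this subsection only, $\mathcal F\subseteq[0,1]^{\mathcal X}$ and each logged cost carries independent $N(0,1)$ noise. The known rewards may be arbitrary real numbers. We put $\lambda=1$, and success means that (1) holds for every $K$-covered $\pi^\circ$. This is ordinary offline RL with a partly unknown reward.

For $0<\gamma\le1$, let $\mathfrak s(\gamma)$ be the supremum of those $m$ for which there are points $x_1,\dots,x_m$, not necessarily distinct, and $f_0,\dots,f_m\in\mathcal F$ with

$$f_i(x_i)\ge f_0(x_i)+\gamma,\qquad\sum_{j\ne i}\big(f_i(x_j)-f_0(x_j)\big)^2\le1\qquad(1\le i\le m).$$

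We call this configuration a *$\gamma$-star*.

Say that $\mathcal F$ admits *regression at a polynomial rate* if there are $A,a>0$ with the following property. For every finitely supported distribution $\nu$ on $\mathcal X\cup\{\bot\}$, some estimator based on $n$ noisy samples satisfies $\mathbb E\|\hat f-f^*\|_{L^2(\nu)}^2\le An^{-a}$ for all $f^*\in\mathcal F$.

**Theorem 2.** Suppose $\mathcal F$ admits regression at a polynomial rate. In the setting of this subsection, some DP learner succeeds with $\mathrm{poly}(H,K,1/\varepsilon)$ trajectories if and only if $\mathfrak s(\gamma)\le\mathrm{poly}(1/\gamma)$.

*Proof.* **Sufficiency.** Set

$$\gamma=\frac{\varepsilon}{3H},\qquad\delta=\frac{\varepsilon}{48HK(\mathfrak s(\gamma)+1)}.$$

Compute a regression estimate $\hat f_h$ at each step. By Markov's inequality, polynomially many trajectories ensure that $\|\hat f_h-f^*\|_{L^2(\nu_h)}^2\le\delta$ for all $h$, except with probability $\varepsilon/(6H)$. Call this the good event. Run Step 3 without a cap, using the costs

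$$U_h(x)=\sup\big\{f(x):f\in\mathcal F,\ \|f-\hat f_h\|_{L^2(\nu_h)}^2\le\delta\big\},$$

with $\sup\emptyset=0$.

On the good event, $U_h\ge f^*$. Each point $x$ of $E_h=\{U_h>f^*+\gamma\}$ has a witness $f_x\in\mathcal F$ with $f_x(x)>f^*(x)+\gamma$ and $\|f_x-f^*\|_{L^2(\nu_h)}^2\le4\delta$.

Draw $m=\lceil1/(8\delta)\rceil$ fresh points from $\nu_h$. Keep $x_i$ if $x_i\in E_h$ and $\sum_{j\ne i}(f_{x_i}-f^*)^2(x_j)\le1$. By Markov's inequality, each point is kept with probability at least $\nu_h(E_h)/2$. The kept points form a $\gamma$-star, so $\nu_h(E_h)\le16\delta\,\mathfrak s(\gamma)$.

By (2), the loss on the good event is at most $H\gamma+16HK\delta\,\mathfrak s(\gamma)\le2\varepsilon/3$. Otherwise it is at most $2H$. The expected loss is therefore at most $\varepsilon$.

**Necessity.** Build the hard world on a $\gamma$-star of size $q^{H-1}$. Take $\theta=\gamma/(30H)$ and $\varepsilon=\theta^{H+1}$, and add $f_0(x_z)$ to $r_H(z,\text{go})$. Under $f_0$, the payoff $J$ equals the expected target reward. So Lemma 2 applies to any successful DP learner.

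The Kullback–Leibler divergence between the datasets under $f_0$ and $f_b$ is

$$\frac{n}{2Kq^{H-1}}\sum_z\big(f_b(x_z)-f_0(x_z)\big)^2\le\frac{n}{Kq^{H-1}}.$$

Suppose $n\le\gamma^2Kq^{H-1}/50$. Pinsker's inequality then bounds their total variation distance by $\gamma/10$. In task $(1,b)$ with cost $f_b$ and uniform $b$, the run ends at $(b,\text{go})$ with probability at least $1-\gamma/5$. Its expected payoff is at most

$$2\theta-\gamma(1-\gamma/5)+\gamma/5<-\gamma/2.$$

Playing uniformly and then stopping is $K$-covered and has nonnegative payoff, so the learner fails. Success therefore requires $n>\gamma^2Kq^{H-1}/50$.

Now suppose $A'(HK/\varepsilon)^k$ trajectories always suffice, for an integer $k\ge1$. Take $H=2k+1$ and $K=q$, where $q\ge2$ is any integer with $q^{2k}\le\mathfrak s(\gamma)$. Then

$$\gamma^2q^{2k+1}/50\le A'(Hq/\varepsilon)^k .$$

Since $1/\varepsilon$ is a fixed polynomial in $1/\gamma$, this bounds every such $q$ by a polynomial in $1/\gamma$. The same then holds for $\mathfrak s(\gamma)$. ∎

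### 5.3 Sending Information Forward

We return to binary costs and the setting of Section 3. Practical methods often tune a few global quantities, such as a multiplier or a detection threshold, using the whole problem. We model this by a message.

**Definition 3 (DP Learner with a Message).** A *DP learner with $M$ bits* first computes a string in $\{0,1\}^M$ from all its inputs. Each $\hat\pi_h$ may then depend on the rewards only through this string and $r_h,\dots,r_H$.

For example, such a learner may train $2^M$ DP learners and select one by any criterion. We first show that a message whose length is independent of the numbers of states and actions removes the price in Theorem 1. The method combines statewise online learning (Even-Dar, Kakade, and Mansour 2009) with an adversarial critic, as in Xie et al. (2021) and Zanette, Wainwright, and Brunskill (2021).

**Theorem 3.** If $1\le d<\infty$, some DP learner with $M$ bits succeeds with

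$$n=O\Big(\frac{HKd}{\varepsilon^2}\log\frac{HK}{\varepsilon}\Big),\qquad M=O\Big(\frac{dH^5}{\varepsilon^4}\log^2\frac{HK}{\varepsilon}\Big).$$

*Proof.* We use three published facts.

- An $\alpha$-separated subset of $\mathcal F$, under the disagreement distance of any distribution, has at most $e(d+1)(2e/\alpha)^d$ elements (Haussler 1995).
- After $O((d/\delta)\log(1/\delta))$ examples, every consistent member of $\mathcal F$ has error at most $\delta$, except with probability $\delta$ (Blumer et al. 1989).
- Follow-the-regularized-leader has regret at most $2G\sqrt{T\Lambda}$ in $T$ rounds, with a suitable step size. Here the payoffs are linear with sup norm at most $G$, and the regularizer is $1$-strongly convex in $\ell_1$ with range at most $\Lambda$ (Shalev-Shwartz 2012).

Measure the distance between $f$ and $g$ by $\frac1H\sum_h\nu_h(f\ne g)$. Set $\alpha=\varepsilon^2/(16HL^H)$ and fix a maximal $\alpha$-separated set $\mathcal N\subseteq\mathcal F$. It depends only on the world, and $\log|\mathcal N|=O(dH\log L)$.

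Let $\mathcal V$ contain the members of $\mathcal N$ within distance $\alpha$ of some $f\in\mathcal F$ consistent with the data. Let $\Delta$ be the largest distance from a consistent function to $f^*$. Applying the second fact at each step, the stated $n$ gives $\mathbb E\Delta\le\varepsilon^2/(8HK)$.

Write $J_g$ for the penalized payoff with cost $g$. Start from $\pi^1=\beta$ and run $T=\lceil576H^4\varepsilon^{-4}\ln L\rceil$ rounds. In round $t$:

1. Choose $g_t\in\mathcal V$ to minimize $J_{g}(\pi^t)$.
2. Compute the action values $Q_h^t$ of $\pi^t$ for $J_{g_t}$.
3. At each state, update by follow-the-regularized-leader over the distributions $p\le L\beta_h(\cdot|s)$. Use payoff $Q_h^t(s,\cdot)$ and regularizer $\mathrm{KL}(p\,\|\,\beta_h(\cdot|s))$.

The message is $(g_1,\dots,g_T)$, which has the stated length. The output is $\pi^t$ for a uniform $t$ drawn from the seed. By induction on $t$, the rule $\pi_h^t$ depends on the rewards only through the message and $r_h,\dots,r_H$.

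Let $\pi'$ be the policy of Lemma 1. Apply the third fact at each state with $G=3H/\varepsilon$ and $\Lambda=\ln L$. The performance difference identity gives

$$\frac1T\sum_t\big[J_{g_t}(\pi')-J_{g_t}(\pi^t)\big]=\sum_h\mathbb E_{\pi'}\Big[\frac1T\sum_t\big\langle\pi'_h(\cdot|s_h)-\pi^t_h(\cdot|s_h),Q_h^t(s_h,\cdot)\big\rangle\Big]\le\frac\varepsilon4 .$$

The set $\mathcal V$ contains a function within distance $\alpha$ of $f^*$. By the choice of $g_t$ and Lemma 1,

$$J(\pi^t)\ge J_{g_t}(\pi^t)-\lambda HL^H\alpha=J_{g_t}(\pi^t)-\varepsilon/8 .$$

Finally, Lemma 1 and coverage give

$$J_{g_t}(\pi')\ge J(\pi^\circ)-\varepsilon/4-\lambda HK(\alpha+\Delta).$$

The last term has expectation at most $3\varepsilon/8$. Adding the three estimates proves (1). ∎

A much shorter message does not suffice. The next lower bound also has constant accuracy and constant coverage, and in its instances a covered policy is nearly optimal among all policies.

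**Theorem 4.** Let $H=2m+1$ with $m\ge1$, and let $\mathcal F$ be the closed halfspaces of $\mathbb R^D$, where $D\ge750H$. For $K=4$ and $\varepsilon=1/50$, every successful DP learner with $M\le D/1000$ bits needs

$$n>\tfrac15e^{m/32}.$$

This holds in a single world with two actions and a uniform logging policy. In each hard instance, a safe $4$-covered policy earns reward at least $1-e^{-m/32}$.

*Proof.* **Construction.** Put $N=\lfloor D/m\rfloor\ge1500$. There are $m$ stages of two steps each, followed by a final step. The state carries a record, which is initially empty.

At step $2i-1$, the state shows a fresh uniform context $k_i\in[N]$ and a fresh uniform sign $u_i$. The action $a\in\{\pm1\}$ produces the pair $(a,au_i)$. At step $2i$, the state shows $k_i$ and this pair. The action selects one entry $z_i$ of the pair. Then $(k_i,z_i)$ is appended to the record, and the rest of the stage is forgotten.

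At the final step, *stop* has no reward and *go* has reward $1/2$. The location of *go* is the vector $x\in\mathbb R^{m\times N}\subseteq\mathbb R^D$ with $x_{i,k_i}=z_i$ and all other entries zero. Every other location is $\bot$.

The remaining rewards are determined by independent uniform parameters

$$\Theta_{i,k}=(j_{i,k},b_{i,k})\in\{1,2\}\times\{\pm1\}.$$

Step $2i-1$ pays $1/(2m)$ if entry $j_{i,k_i}$ of the pair equals $b_{i,k_i}$. Exactly one action achieves this. Step $2i$ pays nothing. Write $\Theta_i=(\Theta_{i,k})_k$.

Let $f_0$ be a halfspace that misses all the locations, and let $f_b=\mathbf 1[\langle b,x\rangle\ge m/4]$.

Consider the policy that takes the rewarded action, records the *other* entry of the pair, and finally goes if the location is safe. It records $z_i=b_{i,k_i}u_i$, so its record is uniform, as in the data. Its density ratio is at most $2$ at odd steps and $4$ at even steps. Under $f_0$ it earns $1$. Under $f_b$ it earns at least $1-e^{-m/32}$, because Hoeffding's inequality gives, for a uniform record,

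$$\Pr(\langle b,x\rangle\ge m/4)\le e^{-m/32}. \tag{4}$$

**The selection rule knows little about its own stage.** Run a successful learner with $f^*=f_0$, and execute its policy once. We use the standard information argument for index problems in one-way communication.

Let $Z$ consist of $\mathcal B$, $\omega$ and all the $(k_i,u_i)$ of this execution. It is independent of $\Theta$. Let $Y$ consist of the message and the first $2m$ actions. Let $G_i$ consist of $\mathcal B$, $\omega$, the message, $\Theta_{>i}$ and the history of the stages before $i$.

By Definition 3, $G_i$ determines $\hat\pi_{2i}$. Also, $G_i$ is a function of $(Z,Y,\Theta_{>i})$. Independence of the parameters and the chain rule give

$$\sum_{i,k}I(\Theta_{i,k};G_i)\le\sum_iI(\Theta_i;G_i)\le\sum_iI(\Theta_i;Y\mid Z,\Theta_{>i})=I(\Theta;Y\mid Z)\le(M+2m)\ln2 .$$

Both $M$ and $2m$ are at most $mN/750$. So the average of $I(\Theta_{i,k};G_i)$ over $(i,k)$ is at most $1/512$. By Pinsker's and Jensen's inequalities, the law of $(\Theta_{i,k},G_i)$ is within total variation distance $1/32$ of the product of its marginals, on average over $(i,k)$.

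**The record leans toward $b$.** Let $\tilde z_i$ be the entry that $\hat\pi_{2i}$ would select if the rewarded action were played at step $2i-1$. Couple it to equal $z_i$ whenever that action is played. Note that $(k_i,u_i)$ is independent of $(\Theta,G_i)$.

Condition on $k_i=k$, and first suppose that $\Theta_{i,k}$ is independent of $G_i$. If $u_i=1$, both entries equal $b_{i,k}$. If $u_i=-1$, the entries differ, and $b_{i,k}$ remains uniform given the pair and $G_i$. The pair also determines $u_i$ and the preceding action, so the history adds no information. Hence $\tilde z_i\ne b_{i,k}$ with probability exactly $1/4$.

Under the true law, this probability is therefore at most $1/4+1/32=9/32$, on average over $(i,k)$.

Let $p_1$ be the expected fraction of unrewarded stages, and let $p_2$ be the probability of stopping. Success under $f_0$ gives $p_1+p_2\le2\varepsilon=1/25$. Let $W$ be the fraction of stages with $z_i\ne b_{i,k_i}$. Then $\mathbb EW\le9/32+p_1$, and Markov's inequality gives

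$$\Pr\big(W\le\tfrac38\text{ and go}\big)\ge1-\tfrac83\big(\tfrac9{32}+p_1\big)-p_2\ge\tfrac14-\tfrac8{75}>0.14 .$$

On this event, $\langle b,x\rangle=m(1-2W)\ge m/4$.

**Changing the cost.** Replace $f_0$ by $f_b$. By (4), the datasets can be coupled to differ with probability at most $ne^{-m/32}/2$. If $n\le e^{m/32}/5$, this is at most $0.1$. For some $\Theta$, the expected cost under $f_b$ then exceeds $0.04>\varepsilon$, contradicting success. ∎

Adding an idle step gives the same bound for horizon $2m+2$.

**Summary.** Theorem 1 identifies the one-sided star number as the complexity measure for DP, where the VC dimension is the measure for unrestricted learners. Theorem 2 gives a real-valued counterpart. Theorems 3 and 4 bound the communication needed to move between the two regimes. For halfspaces with $K=4$, $\varepsilon=1/50$, large $H$ and $750H\le D\le e^{H/100}$, reaching the sample size of Theorem 3 takes $\Omega(D)$ bits, and $D\cdot\mathrm{poly}(H)$ bits are enough.

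## 6 Conclusions and Future Work

Past rewards are irrelevant to optimal control in a known problem, but an offline learner can need them. They determine where the earlier decisions send the system, and hence which later decisions the data can certify. With known dynamics and binary costs, a learner that ignores them has polynomial sample complexity exactly when the one-sided star number is finite. No improvement to a reward-independent OOD detector changes this boundary.

Several questions remain open. The lower bound of Theorem 1 needs accuracy $\varepsilon\le(12H)^{-(H+1)}$ and uses the requirement to compete with every covered policy. We have not determined the rate for a fixed class, such as intervals, when the accuracy is constant and the horizon grows. Our upper bounds also assume known dynamics. A characterization that includes an unknown transition class would be a natural next step.
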